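# Inference With Cluster Dependence When Cluster Membership Is Unobserved

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a sample made of independent clusters whose sizes are known but whose membership is not. Under the null hypothesis of a zero mean, the data are Gaussian with unrestricted covariances within clusters. Power is evaluated at weakly dependent Gaussian alternatives with equal variances. We obtain three necessary and sufficient conditions. The mean is consistently discriminated if and only if the share of the sample outside the largest cluster is of larger order than $1/\sqrt{\log n}$. It is consistently $\sqrt n$-discriminated if and only if the size-weighted average cluster size is bounded. The long run variance is consistently estimable if and only if almost all observations are singletons. We also find the exact rates of discrimination. With clusters of common size $L\le n^{4/5}$, the rate is $L^{3/8}/\sqrt n$, and with two equal clusters it is $n^{-1/24}$. The rates are attained by confidence intervals that are valid in finite samples and use sample skewness, kurtosis and higher moments as standard errors.

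**Key words.** Consistent Discrimination; Unobserved Clusters; Long Run Variance; Hermite Polynomials; Permutation Mixtures

## 1. Introduction

A model of cluster dependence makes two assumptions. The sample splits into independent groups, and the researcher can tell which observation belongs to which group. The first can be credible when the second is not. A public data file, for example, may report the sizes of the sampling units and suppress their identifiers.

Methods for a few large clusters use both assumptions, because they compare statistics computed cluster by cluster (Ibragimov and Müller, 2010; Bester, Conley and Hansen, 2011; Canay, Romano and Shaikh, 2017). Kojevnikov and Song (2023), henceforth KS, studied the limits of such methods. They showed that the mean cannot be consistently discriminated with one cluster, and that two large clusters suffice for $\sqrt n$-discrimination. They also tied the estimability of the long run variance to the negligibility of all clusters.

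This paper asks how much of the gain from a second cluster comes from its existence, and how much from observing it. We work in the Gaussian experiment, where the impossibility results of KS are proved. One might expect unobserved independence to be useless, since any pair of observations may then be correlated. This turns out to be false. A shock that moves the sample mean must leave the other clusters untouched, so it also distorts the shape of the empirical distribution. The distortion can be measured without knowing the membership.

Our first set of results concerns the mean. We characterize the cluster sizes that allow consistent discrimination, and those that allow $\sqrt n$-discrimination. Unlike in the case of a few large observed clusters, the two requirements are far apart, and we determine the rates that lie between them. Our second result characterizes the estimability of the long run variance. It fails even when the clusters are pairs.

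Several papers study inference under partial knowledge of the dependence. Aronow, Crawford and Zubizarreta (2018) bound the variance over all dependency graphs with given degrees. With clusters of size $L$, a worst-case variance bound gives intervals of order $\sqrt{L/n}$, which do not shrink when the clusters are large. Song (2016) and Leung (2022) need no knowledge of the dependence structure, but assume that the sample mean is $\sqrt n$-consistent, which our null hypothesis does not imply. Efron (2010) and Azriel and Schwartzman (2015) use Hermite expansions to describe how correlation perturbs the empirical distribution of normal variables. We use this relation in the opposite direction, to bound the variance of the mean from a single sample.

The closest techniques come from models of independent data. Wang, Chai and Gao (2026) study confidence intervals when an unknown fraction of i.i.d. normal observations has shifted means. By moment matching, they obtain a lower bound of $n^{-1/8}$ whose exponent changes when the permitted fraction crosses $1/3$ and $7/15$ (see also Carpentier and Verzelen, 2019). Conditional on the shock, our constructions with one shock are mixtures of this kind. They follow the same idea, together with the use of Gauss quadrature in Wu and Yang (2020). Those papers do not treat dependent data, so they provide neither coverage under arbitrary covariances nor the rates generated by many shocks. For the latter we use an inequality of Han and Niles-Weed (2024).

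Section 2 sets up the model. Sections 3 and 4 treat the mean and the long run variance. Section 5 discusses implications and the role of the assumptions, and Section 6 concludes. Proofs are in the appendix.

## 2. Cluster Dependence With Unobserved Membership

For each $n$, let $n_1\ge\dots\ge n_{M_n}\ge1$ be known cluster sizes that sum to $n$. Write $\pi_m=n_m/n$ and
$$p_n=\pi_1,\qquad H_n=\sum_m\pi_m^2,\qquad n^*=\sum_{m:\,n_m\ge2}n_m .$$
Thus $p_n$ is the share of the largest cluster, $nH_n\ge1$ is the size-weighted average cluster size, and $n^*$ counts the observations that are not singletons.

We observe $X\in\mathbf R^n$. Let $\mathcal G_n$ be the set of laws $N(\mu\mathbf 1_n,\Sigma)$ for which there is *some* partition of $\{1,\dots,n\}$ into sets of sizes $n_1,\dots,n_{M_n}$ with $\Sigma_{ik}=0$ whenever $i$ and $k$ lie in different sets. Otherwise $\Sigma$ is an arbitrary positive semidefinite matrix. The null hypothesis $\mathcal P_{n,0}$ consists of the members of $\mathcal G_n$ with $\mu=0$. The long run variance is $\sigma_{LR}^2=\operatorname{Var}(\sqrt n\,\bar X)$.

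Fix $B\ge2$. Let $\mathcal W_n$ be the set of members of $\mathcal G_n$ with $\Sigma=\sigma^2R$, where $\sigma>0$ and $R$ is a correlation matrix such that
$$\max_i\sum_k|R_{ik}|\le B,\qquad \frac1n\sum_{i,k}R_{ik}\ge\frac1B .$$
On $\mathcal W_n$ we have $\sigma^2/B\le\sigma_{LR}^2\le B\sigma^2$. This class contains all i.i.d. normal samples and all the local-to-independence common shock distributions of KS. Our tests use neither $B$ nor $\sigma$.

## 3. Consistent Discrimination of the Mean

### 3.1. Necessary and Sufficient Conditions

A sequence of possibly randomized tests $\psi_n$ has *level* $\alpha$ if $\limsup_n\sup_{P\in\mathcal P_{n,0}}\mathbf E_P\psi_n\le\alpha$. Throughout, $\alpha\in(0,1/2)$. The following notions are those of KS, applied to $\mathcal P_{n,0}\cup\mathcal W_n$.

**Definition 3.1.** The mean is ***consistently discriminated*** if some tests of level $\alpha$ have power tending to one along every sequence in $\mathcal W_n$ with $\liminf_n\mu/\sigma_{LR}>0$. It is ***consistently $\sqrt n$-discriminated*** if this holds along every sequence in $\mathcal W_n$ with $\sqrt n\mu/\sigma_{LR}\to\infty$.

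**Theorem 3.1.** *(i) The mean is consistently discriminated if and only if $(1-p_n)\sqrt{\log n}\to\infty$.*

*(ii) The mean is consistently $\sqrt n$-discriminated if and only if $\sup_n nH_n<\infty$.*

By (i), consistent testing is possible if one percent of the sample is independent of the rest, even when nobody knows which one percent. By (ii), the usual rate is lost as soon as the clusters grow, however slowly.

### 3.2. Rates of Discrimination

**Definition 3.2.** A sequence $\rho_n$ is the ***rate of discrimination*** if both of the following hold.

(a) Some tests of level $\alpha$ have power tending to one along every sequence in $\mathcal W_n$ with $\mu/(\sigma_{LR}\rho_n)\to\infty$.

(b) For any tests of level $\alpha$ and any positive $\delta_n=o(\rho_n)$, there are i.i.d. $N(\mu_n,\sigma_n^2)$ alternatives with $\mu_n/\sigma_n\ge\delta_n$ along which the power is at most $2\alpha+o(1)$.

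Define
$$\rho_n^\circ=\min\left\{H_n^{3/8}n^{-1/8},\ (H_n/n)^{1/6}\right\},\qquad \theta_r=1-\prod_{i=1}^r\frac{2i}{2i+1}.$$
The numbers $\theta_1=1/3$, $\theta_2=7/15$, $\theta_3=19/35,\dots$ increase to one.

**Theorem 3.2.** *(i) If $p_n\le1/3$ for all large $n$, the rate of discrimination is*
$$\max\left\{\rho_n^\circ,\ p_n^{3/4}n^{-1/8}\right\}.$$
*If, in addition, the null hypothesis is restricted to laws with equal variances, the rate is $\rho_n^\circ$.*

*(ii) Let $r\ge2$. If $\liminf_np_n>\theta_{r-1}$ and $p_n\le\theta_r$ for all large $n$, the rate of discrimination is $n^{-1/(8r)}$.*

For clusters of common size $L$ and the unrestricted null hypothesis, the theorem gives the following rates.

| Cluster size | Rate |
|---|---|
| $1\le L\le n^{4/5}$ | $L^{3/8}n^{-1/2}$ |
| $n^{4/5}\le L\le n^{13/14}$ | $L^{1/6}n^{-1/3}$ |
| $n^{13/14}\le L\le n/3$ | $L^{3/4}n^{-7/8}$ |
| $L=n/2$ | $n^{-1/24}$ |

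In the first two rows, the hardest null distributions place a small shock in every cluster. The shocks are revealed by the sample kurtosis in the first row, and by the skewness that their interaction creates in the second. In the last two rows a single cluster carries the shock. The larger that cluster is, the more normal moments its loadings can imitate.

### 3.3. Finite Sample Confidence Intervals

Let $h_j$ be the Hermite polynomials, orthonormal under $N(0,1)$. For $x\in\mathbf R^n$, let $\nu_j(x)=n^{-1}\sum_i(x_i-\bar x)^j$, $s^2=\nu_2$, $\kappa_3=\nu_3$ and $\kappa_4=\nu_4-3\nu_2^2$. Define
$$D_j(x)=\frac1n\sum_{i=1}^n s^j\,h_j\!\left(\frac{x_i-\bar x}{s}\right),\qquad j\ge3,$$
with $D_j=0$ if $s=0$. Each $D_j$ is a homogeneous polynomial of degree $j$ in $x$, and is unchanged when a constant is added to all entries. In particular, $D_3=\kappa_3/\sqrt6$ and $D_4=\kappa_4/\sqrt{24}$. Our standard errors are built from
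$$S_J=\max_{3\le j\le J}\sqrt{J/j}\,|D_j|^{1/j},\qquad \tilde S_J=\max_{j\in\{3,5,\dots,J-1\}\cup\{J\}}|\nu_j/j!|^{1/j}\quad(J\text{ even}),$$
$$T_3=H_n^{1/6}|\kappa_3|^{1/3},\qquad T_4=H_n^{3/8}|\kappa_4|^{1/4},\qquad T_4'=p_n^{3/4}|\kappa_4|^{1/4}.$$

**Theorem 3.3.** *In each case below there is a constant $c$ such that, for all $n$ and all $P\in\mathcal G_n$,*
$$P\{|\bar X-\mu|\le c\,S(X)\}\ge1-\alpha .$$

*(i) $p_n<1$ and $S=S_J$ with $J=\lceil20(1-p_n)^{-2}\rceil$.*

*(ii) $p_n\le\theta_r$ and $S=S_{4r}$, where $r\ge1$.*

*(iii) $p_n\le1/2-\gamma$ with $\gamma>0$, and $S=\tilde S_J$ for any even $J\ge4$.*

*(iv) $p_n\le1/8$ and $S=\max\{\min(T_3,T_4),T_4'\}$.*

*(v) $P$ has equal variances, and either $p_n\le1/3$ and $S=T_3$, or $p_n\le1/8$ and $S=\min(T_3,T_4)$.*

*The constant depends only on $\alpha$, and also on $r$ in (ii) and on $\gamma$ in (iii).*

The statistic $S$ does not estimate the standard deviation of $\bar X$. The proof shows only that $S$ is rarely much smaller than it, whatever the covariance matrix. We have not optimized $c$.

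## 4. Consistent Estimation of Variance

As in KS, $\sigma_{LR}^2$ is ***consistently estimable*** in a model if some estimator satisfies $\hat\sigma^2-\sigma_{LR}^2\to_p0$ along every sequence of laws in the model.

**Theorem 4.1.** *In the subset of $\mathcal W_n$ with $\sigma\le1$, the long run variance is consistently estimable if and only if $n^*/n\to0$.*

The condition forces $\sigma_{LR}^2-\sigma^2\to0$. Hence, without membership, the long run variance can be estimated only when clustering does not affect it in the limit.

## 5. Implications

### 5.1. The Value of Cluster Identifiers

With observed membership, KS obtain $\sqrt n$-discrimination from two equal clusters, and their condition for estimating the variance is $H_n\to0$. Suppressing the identifiers changes the rate from $n^{-1/2}$ to $n^{-1/24}$ and the condition to $n^*/n\to0$. Even so, the researcher need not act as if the observations in a cluster were perfectly correlated. For $L\le n^{4/5}$, that practice lengthens the i.i.d. interval by the factor $L^{1/2}$, whereas $L^{3/8}$ is necessary and sufficient.

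### 5.2. Alternatives With Unequal Variances

Equal variances in $\mathcal W_n$ make the empirical distribution nearly normal. When no cluster comes close to holding a majority, symmetry is enough for consistency.

**Corollary 5.1.** *Suppose that $\limsup_np_n<1/2$. Then some tests of level $\alpha$ have power tending to one along every sequence $N(\mu_n\mathbf 1_n,\Sigma_n)$ such that the variances lie in $(0,\sigma_n^2]$, the correlation matrix has absolute row sums at most $B$, and $\liminf_n\mu_n/\sigma_n>0$.*

### 5.3. The Role of Normality

The impossibility results carry over to every larger model. The positive results for large clusters do depend on normality under the null hypothesis, as the following example shows.

Suppose that $p_n\ge p>0$, and fix $\mu>0$ with $w=2\Phi(-\mu)>1-p$. Let $f_\pm$ be the $N(\pm\mu,1)$ densities and $f_0=\min(f_+,f_-)$, which has mass $w$. Draw one fair sign $\xi$, and mark each unit independently with probability $1-w$. Draw the unmarked units from $f_0/w$ and the marked units from $(f_\xi-f_0)/(1-w)$, independently given $\xi$ and the marks.

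Given the marks, all observations have mean zero and only the marked ones are dependent. They fit in the largest cluster with probability tending to one. Unconditionally, the sample is an equal mixture of the i.i.d. $N(\mu,1)$ and $N(-\mu,1)$ samples. Thus a test that is valid for all such null laws has power at most $2\alpha+o(1)$ against $N(\mu,1)$.

## 6. Conclusion

In the Gaussian experiment, the existence of a second large cluster is what makes consistent discrimination possible, and observing it is what delivers the rate $\sqrt n$. Without membership, the rate is governed by the share of the largest cluster and the sum of the squared shares. We have not determined the best critical values, or the exact rates against alternatives with unequal variances.

## 7. Appendix: Mathematical Proofs

### 7.1. Preliminary Results

Let $Z\sim N(0,1)$ have density $\phi$. We write TV for total variation distance, and $C$ for constants that do not depend on $n$ or on the law of $X$. We use the standard formulas
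$$e^{zx-z^2/2}=\sum_{j\ge0}\frac{h_j(x)z^j}{\sqrt{j!}},\qquad \mathbf E\,h_j\big(\varrho x+\sqrt{1-\varrho^2}Z\big)=\varrho^jh_j(x),\qquad |h_j(x)|\le e^{x^2/4},\tag{7.1}$$
where $|\varrho|\le1$. The last bound is due to Indritz (1961).

Put $e_j(f)=\int h_jf$. If $f$ and $g$ are finite mixtures of normal densities with variances in $(0,2)$, Parseval's identity gives
$$\int\frac{(f-g)^2}{\phi}=\sum_{j\ge1}(e_j(f)-e_j(g))^2.\tag{7.2}$$
Pinsker's inequality gives $\mathrm{TV}(f^{\otimes n},g^{\otimes n})^2\le n\chi^2(g\|f)$, where $\chi^2(g\|f)=\int(g-f)^2/f$.

We also need two results on polynomials.

**(P)** (Pólya, 1928.) If $Q$ is a real polynomial in one variable, of degree $j\ge1$ and with leading coefficient $\ell$, then $\{t\in\mathbf R:|Q(t)|\le|\ell|\delta^j\}$ has Lebesgue measure at most $4\delta$.

**(CW)** (Carbery and Wright, 2001, Theorem 8.) If $Q$ is a polynomial of degree at most $j$ in a Gaussian vector and $\|Q\|^2=\mathbf EQ^2>0$, then $P\{|Q|\le\delta^j\|Q\|\}\le Cj\delta$, with $C$ absolute.

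Let $K_k(x,u)=\sum_{j=0}^kh_j(x)h_j(u)$ and $K_k(x)=K_k(x,x)$. Then $\mathbf EK_k(x,Z)^2=K_k(x)$.

**Lemma 7.1.** *For $r,k\ge1$ and $x\in\mathbf R$,*

*(i) $K_{2r}(0)=K_{2r+1}(0)=1/(1-\theta_r)$ and $K_{2r}(x)\ge K_{2r}(0)+x^4/2$;*

*(ii) $\sqrt{k/2}\,(1+x^2/2)\le K_k(x)\le e^{x^2}\sqrt{k+1}$.*

**Proof:** We have $h_{2i+1}(0)=0$ and $h_{2i}(0)^2=(2i-1)!!/(2i)!!$, so the values at zero follow by induction. Since $\frac{i+1}{i}\le(\frac{2i+1}{2i})^2\le\frac{2i+1}{2i-1}$, we obtain $(k+1)/2\le K_k(0)^2\le k+1$ for all $k\ge0$.

The relations $h_j'=\sqrt jh_{j-1}$ and $xh_{j-1}=\sqrt jh_j+\sqrt{j-1}h_{j-2}$ give $(h_j^2+h_{j-1}^2)'=2xh_{j-1}^2$. Hence
$$K_k'(x)=2x\left(h_{k-1}^2+h_{k-3}^2+\cdots\right).$$
Each $K_k$ is even, and is therefore minimized at zero. For $x\ge0$, the display gives $K_{2r}'\ge2x^3$, $K_k'\le2xK_k$, and $(K_k+K_{k-1})'=2xK_{k-1}\ge2xK_{k-1}(0)$. Integrate these three inequalities, using $2K_k\ge K_k+K_{k-1}$ in the last. ∎

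The next lemma says that a vector with many zeros and a nonzero mean cannot look like a normal sample.

**Lemma 7.2.** *In cases (i)–(iii) of Theorem 3.3, $|\bar y|\le A\,S(y)$ for every $y\in\mathbf R^n$ with at most $n_1$ nonzero entries. Here $A=2$ in (i), $A$ depends only on $r$ in (ii), and $A=\pi/(2\gamma)$ in (iii).*

**Proof:** Assume $\bar y\ne0$, so that $s=s(y)>0$. Let $U=(y_I-\bar y)/s$, with $I$ uniform on $\{1,\dots,n\}$. Then $U$ has an atom of mass at least $\epsilon=1-p_n$ at $x=-\bar y/s$, and $\epsilon x^2\le1$. Put $d_j=\mathbf Eh_j(U)$. Then $d_0=1$, $d_1=d_2=0$, and $D_j(y)=s^jd_j$ for $j\ge3$.

(i) Let $k=\lfloor8\epsilon^{-2}(1+x^2/4)^{-2}\rfloor+2$, and suppose that $|d_j|\le2^{-j}$ for $3\le j\le2k$. For a polynomial $Q\ge0$ of degree at most $2k$, (7.1) gives
$$\mathbf EQ(U)=\sum_{j\le2k}d_j\,\mathbf E[Q(Z)h_j(Z)]\le\tfrac54\,\mathbf E[Q(Z)e^{Z^2/4}]\le2\,\mathbf EQ(\sqrt2Z).$$
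Taking $Q(u)=K_k(x/\sqrt2,u/\sqrt2)^2$ yields $\epsilon K_k(x/\sqrt2)\le2$. By Lemma 7.1(ii), this contradicts the choice of $k$.

Hence $|d_j|^{1/j}>1/2$ for some $3\le j\le2k$. As $(1+x^2/4)^2\ge\max(1,x^2)$, both $j$ and $jx^2$ are at most $20/\epsilon^2\le J$. Thus $|\bar y|=|x|s\le2\sqrt{J/j}\,|D_j(y)|^{1/j}$.

(ii) Write $K_{2r}(x,u)^2=\sum_{j\le4r}\beta_j(x)h_j(u)$, where the $\beta_j$ are polynomials and $\beta_0=K_{2r}$. We have $\beta_3(0)=0$, because $K_{2r}(0,u)$ is even in $u$. Taking expectations at $u=U$, and using $\epsilon\ge1/K_{2r}(0)$ and Lemma 7.1(i),
$$\sum_{j=3}^{4r}\beta_j(x)d_j\ge\epsilon K_{2r}(x)^2-K_{2r}(x)\ge K_{2r}(x)-K_{2r}(0)\ge\frac{x^4}{2}.$$
Since $x^2\le K_{2r}(0)$, we get $x^4\le C_r(|x||d_3|+\sum_{j=4}^{4r}|d_j|)$. Using the bound on $x$ again, $|x|^j\le C_r'|d_j|$ for some $3\le j\le4r$. Multiply by $s^j$.

(iii) Let $u=\pi/(2\bar y)$. Each zero entry has $\sin(u(y_i-\bar y))=-1$, so the average of these sines over all $i$ is at most $-2\gamma$. Taylor's theorem with remainder of order $J$, together with $\nu_1=0$, gives $2\gamma\le\sum_{j\ge3}(|u|\tilde S_J(y))^j$. Since $\gamma\le1/2$, this forces $|u|\tilde S_J(y)\ge\gamma$. ∎

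**Lemma 7.3.** *Under any law in $\mathcal W_n$, there is a random variable $V\ge0$ with $\mathbf EV^2\le B/n$ such that $|D_j(X)|\le(5\sigma)^jV$ whenever $4jV\le1$, and $|s^2-\sigma^2|\le5\sigma^2V$ whenever $V\le1$.*

**Proof:** We may take $\mu=0$ and $\sigma=1$. Let $\hat e_l=n^{-1}\sum_ih_l(X_i)$ and $V^2=\sum_{l\ge1}2^{-l}\hat e_l^2$. By (7.1), $\mathbf E\hat e_l^2=n^{-2}\sum_{i,k}R_{ik}^l\le B/n$. Also $|\bar X|=|\hat e_1|\le\sqrt2V$, and $|s^2-1|=|\sqrt2\hat e_2-\hat e_1^2|\le5V$ if $V\le1$.

Let $G(z)=\sum_{l\ge0}\hat e_lz^l/\sqrt{l!}$. By (7.1), $D_j/\sqrt{j!}$ is the coefficient of $z^j$ in
$$\Gamma(z)=G(z)\exp\{-z\bar X-z^2(s^2-1)/2\}.$$
On the circle $|z|=\sqrt j$, the Cauchy–Schwarz inequality gives $|G-1|\le e^jV$, and the exponent has modulus at most $4jV\le1$. Hence $|\Gamma-1|\le(e^{j+1}+8j)V\le5^jV$ there. Cauchy's estimate and $j!\le j^j$ finish the proof. ∎

The remaining lemmas are used for the lower bounds.

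**Lemma 7.4.** *Suppose that the law of $X$ is within $o(1)$ in total variation of a mixture of null laws. Let $\eta$ be defined jointly with $X$, and let $b$, $\varsigma>0$ and an event $E_n$ be functions of $\eta$. Suppose that $\liminf_nP(E_n)\ge a>0$, that $b/\varsigma\ge\delta_n$ on $E_n$, and that*
$$1_{E_n}\,\mathrm{TV}\big(\mathcal L(X\mid\eta),N(b,\varsigma^2)^{\otimes n}\big)\to_p0 .$$
*Then any tests of level $\alpha$ have power at most $\alpha/a+o(1)$ along some i.i.d. normal alternatives with $\mu_n/\sigma_n\ge\delta_n$.*

**Proof:** Let $\beta_n$ be the infimum of the power over these alternatives. Then $\alpha+o(1)\ge\mathbf E[1_{E_n}\psi_n(X)]\ge P(E_n)\beta_n-o(1)$. ∎

**Lemma 7.5.** *Let $f\ge\phi/4$ be a finite mixture of normal densities with variances in $(0,1]$. Let it have mean $b$, variance $1+v$ and third central moment $\kappa$, with $b^2+|v|\le1/2$. Then*
$$\mathrm{TV}\big(f^{\otimes n},N(b,1+v)^{\otimes n}\big)^2\le Cn\Big(\kappa^2+\sum_{j\ge4}e_j(f)^2+(b^2+|v|)^4\Big).$$

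**Proof:** Let $g$ be the $N(b,1+v)$ density. Then $e_j(f)=e_j(g)$ for $j\le2$, and $e_3(f)-e_3(g)=\kappa/\sqrt6$.

Put $\lambda^2=2(b^2+|v|)\le1$. We claim that $\sum_{j\ge4}e_j(g)^2\le C\lambda^8$, which is clear if $\lambda=0$. Otherwise, the identity $\sum_je_j(g)z^j/\sqrt{j!}=e^{bz+vz^2/2}$ shows that $e_j(g)=\lambda^je_j(g_*)$, where $g_*$ is the $N(b/\lambda,1+v/\lambda^2)$ density. Its mean lies in $[-1,1]$ and its variance in $[1/2,3/2]$. Hence $\sum_je_j(g_*)^2=\int g_*^2/\phi\le C$, which proves the claim.

Now use $\chi^2(g\|f)\le4\int(f-g)^2/\phi$ and (7.2). ∎

**Lemma 7.6 (many shocks).** *Partition the indices into groups $I_1,I_2,\dots$. Let $0<\tau\le1/4$ and $|a_i|\le2$, with at least a quarter of the $a_i$ equal to zero. With independent standard normal $\eta_l$ and $\varepsilon_i$, put*
$$Y_i=\tau a_i\eta_l+\sqrt{1-\tau^2a_i^2}\,\varepsilon_i,\qquad i\in I_l .$$
*Let $X$ be an independent, uniformly random permutation of $Y$. Let $f_i$ be the density of $Y_i$ given $\eta=(\eta_l)$, and $f=n^{-1}\sum_if_i$. Then $f\ge\phi/4$, and*

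*(i) $e_j(f)=\tau^j\sum_l\big(n^{-1}\sum_{i\in I_l}a_i^j\big)h_j(\eta_l)$ and $\mathbf Ee_j(f)^2\le(2\tau)^{2j}\sum_l(|I_l|/n)^2$ for $j\ge1$;*

*(ii) $\mathbf E\,\mathrm{TV}(\mathcal L(X\mid\eta),f^{\otimes n})\le C\tau$.*

**Proof:** The zero loadings give $f\ge\phi/4$, and (i) follows from (7.1).

For (ii), we repeat the permanent argument of Han and Niles-Weed (2024). Fix $\eta$, and let $F_{ik}=\int f_if_k/f$ and $\Delta=n^{-1}\sum_i\chi^2(f_i\|f)$. Expanding the square gives
$$1+\chi^2\big(\mathcal L(X\mid\eta)\,\|\,f^{\otimes n}\big)=\operatorname{perm}(F)/n!.$$
The matrix $F/n$ is positive semidefinite and doubly stochastic, with trace $1+\Delta$. So its eigenvalues satisfy $\lambda_1=1$ and $\sum_{i\ge2}\lambda_i=\Delta$. Let $\zeta$ be a circular complex Gaussian vector with covariance $F$. Then $|\zeta|^2/n$ is a sum of independent exponential variables with means $\lambda_i$. If $\Delta<1$, Wick's formula and the arithmetic–geometric mean inequality give
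$$\operatorname{perm}(F)=\mathbf E\prod_i|\zeta_i|^2\le\mathbf E\big(|\zeta|^2/n\big)^n=n!\sum_{k_1+\dots+k_n=n}\prod_i\lambda_i^{k_i}\le n!\prod_{i\ge2}\frac1{1-\lambda_i}\le\frac{n!}{1-\Delta}.$$
Hence the total variation distance is at most $2\sqrt\Delta$; this is trivial when $\Delta\ge1/4$. Finally,
$$\Delta\le\frac4n\sum_i\int\frac{(f_i-f)^2}{\phi}\le\frac4n\sum_i\int\frac{(f_i-\phi)^2}{\phi}.$$
By (7.1) and (7.2), $\mathbf E\Delta\le4\sum_{j\ge1}(2\tau)^{2j}\le C\tau^2$. ∎

Our other construction has one shock. Draw i.i.d. loadings $a_i$ from a finitely supported law, and set
$$X_i=\tau a_i\eta+\varepsilon_i,\qquad t=\tau\eta,\tag{7.3}$$
where $\eta$ and the $\varepsilon_i$ are independent standard normal variables. Given the loadings, $X\sim N(0,I_n+\tau^2aa^\top)$, with $I_n$ here the identity matrix. This is a null law if at most $n_1$ loadings are nonzero. Given $\eta$ instead, the $X_i$ are i.i.d.

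**Lemma 7.7 (one shock).** *Let $U$ be finitely supported and share its first $2k-1$ moments with $Z$, where $k\ge2$. If $a_i$ in (7.3) has the law of $U+x_0$, then for $|t|\le1$,*
$$\mathrm{TV}\big(\mathcal L(X\mid\eta),N(tx_0,1+t^2)^{\otimes n}\big)^2\le2n\,t^{4k}\big(\mathbf Ee^{U^2/4}\big)^2.$$

**Proof:** Given $\eta$, the variable $(X_i-tx_0)/\sqrt{1+t^2}$ has the law of $\varrho U+\sqrt{1-\varrho^2}Z$, where $\varrho=t/\sqrt{1+t^2}$. By (7.1) and (7.2), its $\chi^2$ divergence from $\phi$ is $\sum_{j\ge2k}\varrho^{2j}(\mathbf Eh_j(U))^2$. Use the bound in (7.1) and $\varrho^2\le\min(t^2,1/2)$. ∎

### 7.2. Consistent Discrimination of the Mean

**Proof of Theorem 3.3:** Fix $P\in\mathcal G_n$ with clusters $N_m$, and let $\omega^2=\operatorname{Var}(\bar X)$. We may assume $\omega>0$. Call a statistic $S$ *adequate* if $P\{S\le\delta\omega\}\le C\delta$ for all $\delta>0$. For an adequate $S$,
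$$P\{|\bar X-\mu|>cS\}\le C\delta+P\{|Z|>c\delta\},$$
which is at most $\alpha$ for suitable $\delta$ and $c$. It therefore suffices to prove adequacy. The minimum of two adequate statistics is adequate, and so is any statistic that is at least as large as an adequate one.

Let $\omega_m^2=\operatorname{Var}(n^{-1}\sum_{i\in N_m}X_i)$, so that $\omega^2=\sum_m\omega_m^2$. Sums below run over the clusters with $\omega_m>0$. Define
$$g_m=\frac1{n\omega_m}\sum_{i\in N_m}(X_i-\mu),\qquad y^{(m)}=\operatorname{Cov}(X,g_m),\qquad q_m=\frac{|y^{(m)}|^2}{n}.$$
The $g_m$ are independent standard normal variables, and $X=\sum_mg_my^{(m)}+W$ with $W$ independent of $g=(g_m)$. The vector $y^{(m)}$ vanishes outside $N_m$, and its $n$ entries average to $\omega_m$. Hence $q_m\ge\omega_m^2/\pi_m$.

Given $W$, the statistic $\kappa_j(X)$ is a polynomial in $g$ whose part of top degree $j$ is $\kappa_j(\sum_mg_my^{(m)})$. Expanding in products of Hermite polynomials shows that $\|\kappa_j(X)\|^2$ is at least the sum of the squared coefficients of this part. For $j=3$ the part equals
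$$\sum_mg_m^3\,\frac1n\sum_i(y_i^{(m)})^3-3\Big(\sum_m\omega_mg_m\Big)\Big(\sum_mq_mg_m^2\Big)+2\Big(\sum_m\omega_mg_m\Big)^3.\tag{7.4}$$

*Cases (i)–(iii).* Suppose first that $\omega_m^2\le\omega^2/6$ for all $m$. For distinct $k,l,m$, the coefficient of $g_kg_lg_m$ in (7.4) is $12\omega_k\omega_l\omega_m$. Therefore
$$\|\kappa_3(X)\|^2\ge24\Big(\omega^6-3\omega^2\sum_m\omega_m^4\Big)\ge12\omega^6.$$
Since $S\ge|\kappa_3|^{1/3}/2$, (CW) shows that $S$ is adequate.

Suppose instead that $\omega_m>\omega/\sqrt6$ for some $m$. In each case $S=\max_j|Q_j|^{1/j}$, where $Q_j$ is a homogeneous polynomial of degree $j$. By Lemma 7.2, some nonrandom $j$ satisfies $|Q_j(y^{(m)})|^{1/j}\ge\omega_m/A$. Condition on $X-g_my^{(m)}$, which is independent of $g_m$. Then $Q_j(X)$ is a polynomial of degree $j$ in $g_m$, with leading coefficient $Q_j(y^{(m)})$. By (P) and $\phi\le1/2$, we get $P\{S\le\delta\omega\}\le2\sqrt6A\delta$. This bound does not involve $j$.

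*Cases (iv) and (v).* Let $p_n\le1/8$, and let $u_k$ be the $k$-th uncentered moment of the entries of $y^{(m)}$. Hölder's inequality gives $|u_k|\le\pi_m^{1-k/4}u_4^{k/4}$ for $k\le4$. Thus
$$\kappa_4(y^{(m)})=u_4-4u_3u_1-3u_2^2+12u_2u_1^2-6u_1^4\ge(1-7\pi_m)u_4\ge\frac{\omega_m^4}{8\pi_m^3}.$$
This is the coefficient of $g_m^4$. By Hölder's inequality again,
$$64\,\|\kappa_4(X)\|^2\ge\sum_m\frac{\omega_m^8}{\pi_m^6}\ge\max\Big\{\frac{\omega^8}{H_n^3},\ \frac{\max_m\omega_m^8}{p_n^6}\Big\}.$$
By (CW), $T_4$ is adequate, and $T_4'$ is adequate if $\max_m\omega_m^2\ge\omega^2/2$.

Next let $p_n\le1/3$, so that $q_l-2\omega_l^2\ge\omega_l^2/(3\pi_l)$. For $l\ne m$, the coefficient of $g_l^2g_m$ in (7.4) is $-3\omega_m(q_l-2\omega_l^2)$. If $\max_m\omega_m^2<\omega^2/2$, the Cauchy–Schwarz inequality gives
$$\|\kappa_3(X)\|^2\ge\sum_l\frac{\omega_l^4}{\pi_l^2}(\omega^2-\omega_l^2)\ge\frac{\omega^6}{2H_n}.$$
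Hence $T_3$ is adequate in that case. This proves (iv).

For (v), it remains to treat $T_3$ when $\omega_l^2\ge\omega^2/2$ for some $l$. With common variance $\sigma^2$, we have $\mathbf E(X_i-\bar X)^2=\sigma^2+\omega^2-2\sum_m\omega_my_i^{(m)}$. Gaussian integration by parts gives
$$\mathbf E[g_l\kappa_3(X)]=\frac3n\sum_i(y_i^{(l)}-\omega_l)\,\mathbf E(X_i-\bar X)^2=-6\omega_l(q_l-\omega^2).$$
So $\|\kappa_3(X)\|\ge2\omega_l^3/\pi_l\ge\omega^3/\sqrt{2H_n}$, and $T_3$ is again adequate. ∎

**Proof of Theorem 3.2:** *Upper bounds.* Reject when $\bar X>cS$. This test has level $\alpha$ by Theorem 3.3. Along any sequence in $\mathcal W_n$, we have $\bar X=\mu+O_P(\sigma n^{-1/2})$. Lemma 7.3 gives $D_j=O_P(\sigma^jn^{-1/2})$ for each fixed $j$. All the stated rates $\rho_n$ are at least $n^{-1/2}$, so it suffices to choose $S=O_P(\sigma\rho_n)$.

For (ii), take $S_{4r}$. For (i), take the statistic in Theorem 3.3(iv) when $p_n\le1/8$. When $1/8<p_n\le1/3$, the rate has order $n^{-1/8}$, and we take $S_4$. Under equal variances, take $\min(T_3,T_4)$ in the first range. In the second range $\rho_n^\circ$ has order $n^{-1/6}$, and we take $T_3$.

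For the lower bounds, we may treat separately the subsequences on which different cases apply.

*The lower bound $\rho_n^\circ$.* This step holds for all cluster sizes and uses only null laws with unit variances. Let $\delta_n=o(\rho_n^\circ)$. If $nH_n\le6$, then $\delta_n=o(n^{-1/2})$, and $N(\delta_n,1)^{\otimes n}$ is within $o(1)$ of the null law $N(0,1)^{\otimes n}$. So assume $nH_n>6$.

Choose $\tau$ with $\delta_n=o(\tau\sqrt{H_n})$ and $\tau\sqrt{H_n}=o(\rho_n^\circ)$. Then
$$n\tau^8H_n\to0,\qquad n\tau^6H_n^2\to0,\qquad\tau\to0.\tag{7.5}$$
Apply Lemma 7.6 with groups of sizes $n_m$. In group $m$, give the loadings $(1,1,-2^{1/3},0)$ to each of $\lfloor n_m/4\rfloor$ disjoint quadruples, and give zero to the remaining indices. The law of $X$ is a mixture of null laws.

By Lemma 7.6(i), the mean $b=e_1(f)$ is a centered normal variable. Its variance has exact order $\tau^2H_n$, because $\sum_{m:n_m\ge4}\pi_m^2\ge H_n-3/n\ge H_n/2$. The same lemma gives
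$$v=\sqrt2e_2(f)-b^2=O_P(\tau^2\sqrt{H_n}),\qquad e_3(f)=0,\qquad\sum_{j\ge4}e_j(f)^2=O_P(\tau^8H_n).$$
From $e_3(f)=0$ we get $\kappa=-3bv-b^3=O_P(\tau^3H_n)$. Lemmas 7.5 and 7.6(ii), with (7.5), now give
$$\mathrm{TV}\big(\mathcal L(X\mid\eta),N(b,1+v)^{\otimes n}\big)\to_p0 .$$
The event $\{b/\sqrt{1+v}\ge\delta_n\}$ has probability tending to $1/2$, so Lemma 7.4 applies.

*The lower bound $p_n^{3/4}n^{-1/8}$.* We need this bound only when it exceeds $\rho_n^\circ$. Since $H_n\ge p_n^2$, it must then exceed $(p_n^2/n)^{1/6}$, so $p_n>n^{-1/10}$.

Let $u=p_n/3$. In (7.3), let $a_i$ equal $1$ with probability $u$, $-2$ with probability $uy$, and $0$ otherwise. Its third central moment is
$$u\left[1-8y-3u(1-2y)(1+4y)+2u^2(1-2y)^3\right].$$
This is positive at $y=0$ and negative at $y=1/4$. Choose $y$ to be a root in between. Then $\mathbf Ea_i\ge p_n/6$ and $P\{a_i\ne0\}\le p_n/2$, so at most $n_1$ loadings are nonzero with probability tending to one.

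The density $f$ of $X_i$ given $\eta$ satisfies $f\ge\phi/2$, $\kappa=0$, $b=t\mathbf Ea_i$, $|v|\le4p_nt^2$, and $|e_j(f)|=|t^j\mathbf Ea_i^j|/\sqrt{j!}\le p_n|2t|^j$. For $|t|\le1/4$, the bound in Lemma 7.5 is thus at most $Cnp_n^2t^8$. Given $\delta_n=o(p_n^{3/4}n^{-1/8})$, choose $\tau$ with $\delta_n=o(p_n\tau)$ and $np_n^2\tau^8\to0$. Then $\tau\to0$, and Lemma 7.4 applies with $a=1/2$.

*The lower bound $n^{-1/(8r)}$.* Choose $w$ such that
$$1-\liminf_np_n<w<1-\theta_{r-1}=1/K_{2r-1}(0).$$
Then choose $x_0>0$ so small that $wK_{2r-1}(x_0)<1$. Define $\Lambda(Q)=\mathbf EQ(Z)-wQ(-x_0)$. For $\deg Q\le2r-1$, the Cauchy–Schwarz inequality gives $Q(-x_0)^2\le K_{2r-1}(x_0)\mathbf EQ(Z)^2$. Hence $\Lambda(Q_1Q_2)$ is an inner product on these polynomials.

The form $\Lambda(xQ_1Q_2)$ defines a symmetric operator on this space, which maps $x^i$ to $x^{i+1}$ for $i\le2r-2$. Its spectral measure at the polynomial $1$ is therefore a finitely supported positive measure that agrees with $\Lambda$ up to degree $4r-1$. Adding mass $w$ at $-x_0$ gives the law of a variable $U$ whose first $4r-1$ moments are those of $Z$.

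Use loadings distributed as $U+x_0$ in (7.3). Each is zero with probability at least $w$, so at most $n_1$ are nonzero with probability tending to one. Given $\delta_n=o(n^{-1/(8r)})$, choose $\tau$ with $\delta_n=o(\tau)$ and $n\tau^{8r}\to0$. Lemma 7.7 with $k=2r$ and Lemma 7.4 with $a=1/2$ complete the proof. ∎

**Proof of Theorem 3.1:** (i) Suppose that $(1-p_n)\sqrt{\log n}\to\infty$. In Theorem 3.3(i) we then have $J=o(\log n)$, so $\ell_n=(\log n)/(3J)\to\infty$. Along any sequence in $\mathcal W_n$, the variable in Lemma 7.3 satisfies $V\le n^{-1/3}$ with probability tending to one. On that event, for large $n$,
$$S_J\le5\sigma\max_{3\le j\le J}\sqrt{J/j}\;n^{-1/(3j)}\le5\sigma\sup_{u\ge1}\sqrt u\,e^{-u\ell_n}=5\sigma e^{-\ell_n}.$$
Since $c$ does not depend on $J$, the test that rejects when $\bar X>cS_J$ consistently discriminates the mean.

Conversely, suppose that $1-p_n\le A_0/\sqrt{\log n}$ along a subsequence, for some $A_0>0$. We restrict attention to this subsequence. Put $c_0=(2e^4A_0)^{-2}$ and $k=\lfloor c_0\log n\rfloor$. Let $U$ follow the $k$-point Gauss quadrature rule for $N(0,1)$. We use three classical properties of this rule (Szegő, 1975; Davis and Rabinowitz, 1984). It matches the first $2k-1$ moments. It gives a node $x$ the mass $1/K_{k-1}(x)$. By the remainder formula, it does not overstate any even moment.

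The last property gives $\mathbf Ee^{U^2/4}\le\sqrt2$. The first gives $U\to_dZ$, so for large $n$ there is a node $-x_0\in[-2,-1]$. By Lemma 7.1(ii), its mass is at least $e^{-4}/\sqrt k\ge2A_0/\sqrt{\log n}$. With loadings distributed as $U+x_0$ in (7.3), at least $n(1-p_n)$ loadings are therefore zero with probability tending to one.

Fix $L_0>1$ such that the event $E=\{1/L_0\le\eta\le L_0\}$ has probability greater than $\alpha$, and take the constant $\tau=e^{-1/c_0}/L_0$. On $E$, the bound in Lemma 7.7 is at most $4ne^{-4k/c_0}=O(n^{-3})$. Also on $E$, we have $tx_0/\sqrt{1+t^2}\ge\tau/(\sqrt2L_0)$, a positive constant. By Lemma 7.4, the power is at most $\alpha/P(E)+o(1)$ along alternatives with $\mu_n/\sigma_n$ bounded away from zero. Since $\alpha/P(E)<1$, the mean is not consistently discriminated.

(ii) If $nH_n$ is bounded, then $p_n\le\sqrt{H_n}\to0$, and the rate in Theorem 3.2(i) is at most $H_n^{3/8}n^{-1/8}=O(n^{-1/2})$. Otherwise,
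$$\sqrt n\,\rho_n^\circ=\min\{(nH_n)^{3/8},(n^2H_n)^{1/6}\}\to\infty$$
along a subsequence. On it, choose $\delta_n=o(\rho_n^\circ)$ with $\sqrt n\delta_n\to\infty$, and apply the lower bound $\rho_n^\circ$, which was proved for all cluster sizes. ∎

**Proof of Corollary 5.1:** Reject when $\bar X>c\tilde S_J$. By Theorem 3.3(iii), one constant $c$ serves for all even $J\ge4$ and all large $n$. Normalize $\sigma_n=1$ and fix $J$. Since $X_i-\bar X$ is centered normal with variance at most $4$,
$$\mathbf E(\nu_J/J!)^{1/J}\le2\big((J-1)!!/J!\big)^{1/J}\le2\sqrt{e/J}.$$
For odd $j$, the average of $(X_i-\mu_n)^j$ has mean zero. By (7.1), its variance is at most $C_jB/n$. The even sample moments about $\mu_n$ are bounded in probability. Hence $\nu_j\to_p0$ for each odd $j$, uniformly over the alternatives. It follows that
$$\limsup_n\,\sup P\{\tilde S_J>J^{-1/4}\}\le4J^{-1/4},$$
where the supremum is over the normalized alternatives. If $J=J_n\to\infty$ slowly enough, then $\tilde S_{J_n}\to_p0$ uniformly. Since $\bar X-\mu_n\to_p0$, the power tends to one. ∎

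### 7.3. Consistent Estimation of the Long Run Variance

**Proof of Theorem 4.1:** We have $|\sigma_{LR}^2-\sigma^2|\le Bn^*/n$. If $n^*/n\to0$, the sample variance is thus consistent by Lemma 7.3.

Otherwise, $n^*/n$ is bounded away from zero along a subsequence. The clusters contain at least $n^*/3$ disjoint within-cluster pairs. Apply Lemma 7.6 with $k=\lfloor n^*/4\rfloor$ of these pairs as groups with loading $1$, and all other indices as singleton groups with loading $0$. The law of $X$ is a mixture of members of $\mathcal W_n$, each with $\sigma=1$ and $\sigma_{LR}^2=1+2k\tau^2/n$.

By Lemma 7.6(i) and (7.2), $\mathbf E\chi^2(f\|\phi)\le C\tau^2/n$. Together with Lemma 7.6(ii), this gives $\mathrm{TV}(\mathcal L(X),N(0,1)^{\otimes n})\le C\tau$. Fix $\tau$ so small that the bound is at most $1/2$. The long run variances under $N(0,1)^{\otimes n}$ and under the components of the mixture stay a fixed distance apart. Consistency along every sequence is uniform consistency, so a consistent estimator would distinguish the two laws with error probabilities tending to zero. This contradicts the bound on their total variation distance. ∎
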